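\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{construction}[theorem]{Construction}

\newcommand{\BIBD}{\mathrm{BIBD}}
\newcommand{\PBD}{\mathrm{PBD}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\sgn}{sgn}

\title{\textbf{\Large Compressed sensing with combinatorial designs:\\ the optimal constants}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Bryant, Colbourn, Horsley and \'O Cath\'ain studied matrices built from Hadamard matrices and pairwise balanced designs with comparable block sizes. They proved that the largest sparsity at which such a matrix with $n$ rows recovers every vector by $\ell_1$-minimisation is $c\sqrt n$ with $c\in[\frac14,\sqrt2]$. We replace this interval by $[\frac1{2\sqrt2},\frac2{\sqrt3}]$ and prove that both endpoints are optimal. For real Hadamard matrices the optimal upper endpoint is $\frac{\sqrt3}2$. The main step is to show that suitable complex Hadamard matrices give uniform recovery at asymptotically twice the sparsity guaranteed by coherence.
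\end{abstract}

\section{Overview}

Compressed sensing, which began with work of Cand\`es, Romberg and Tao \cite{CRT} and Donoho \cite{Donoho}, seeks to reconstruct a sparse vector from few linear measurements. A matrix $\Phi$ has \emph{$(\ell_1,t)$-recoverability} if each $m$ with at most $t$ non-zero entries is the only minimiser of $\|z\|_1$ subject to $\Phi z=\Phi m$. We write $t^\star$ for the largest such $t$. For structured matrices, $t^\star$ is usually bounded below using coherence and above by exhibiting a sparse null vector, and these bounds need not agree. The optimal constant in the coherence bound is known for unions of two orthonormal bases \cite{EB,FN}. The two bounds agree for Steiner equiangular tight frames, because these contain small simplices \cite{FMT,FJKM}.

Bryant and \'O Cath\'ain \cite{BO} introduced a relative of the Steiner frames in which orthonormal sets replace the simplices (Construction \ref{con} below). When the block sizes of the underlying design satisfy $K_{\max}\le\sqrt2(K_{\min}-1)$, they proved that $t^\star\geq\frac14\sqrt n$, up to rounding, where $n$ is the number of rows. Bryant, Colbourn, Horsley and \'O Cath\'ain \cite{BCHO} added the bound $t^\star\le\sqrt{2n}$. Other explicit matrices work at sparsities of larger order than $\sqrt n$ \cite{BDFKK,KM}, but we know of no later improvement to either bound for this construction. We find the best constants. Our results are as follows.

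\begin{enumerate}
\item In Section \ref{boundsSec} we show, under the same hypothesis, that $\frac1{2\sqrt2}\sqrt n\le t^\star<\frac2{\sqrt3}\sqrt n$, and that $t^\star<\frac{\sqrt3}2\sqrt n$ when the Hadamard matrices are real. These inequalities come from sharper counting in the arguments of \cite{BO,BCHO}. We also construct examples showing that $\frac1{2\sqrt2}$ is optimal.

\item In Section \ref{modelSec} we replace the rows of the Hadamard matrices by independent random signs or phases, and prove a sharp nullspace inequality for each of these models. This is the main part of the paper.

\item In Section \ref{attainSec} we pass from the models to matrices. For designs with bounded block sizes and replication number $r$, we obtain $t^\star=(1-o(1))r$ from a family of complex Hadamard matrices, and $t^\star=(\frac34-o(1))r$ from Paley matrices (Theorem \ref{attain}). Coherence guarantees only $\lfloor\frac r2\rfloor$. It follows that $\frac2{\sqrt3}$ and $\frac{\sqrt3}2$ are optimal (Theorem \ref{main}).
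\end{enumerate}

\section{Preliminaries}

A \emph{Hadamard matrix of order $r$} is a complex $r\times r$ matrix with orthogonal rows and entries of modulus $1$. A $\PBD(v,K,1)$ is a set of $v$ points with a family of subsets, the \emph{blocks}, whose sizes lie in $K$, such that distinct points $x,y$ lie in a unique block $B_{xy}$. We write $K_{\min}$ and $K_{\max}$ for the extreme elements of $K$, and $\BIBD(v,k,1)$ when $K=\{k\}$. We always assume that $K_{\min}\ge2$ and that there is more than one block. The \emph{replication number} $r_x$ counts the blocks containing $x$. Every point $x$ misses some block, and $r_x\ge|B|$ for each block $B$ that it misses.

\begin{construction}[\cite{BO}]\label{con}
Take a $\PBD(v,K,1)$ with $n$ blocks. For each point $x$ choose a Hadamard matrix $H_x$ of order $r_x$, and label its rows $h_{x,B}$ by the blocks $B\ni x$. The $n\times N$ matrix $\Phi$ has a row for each block $B$ and a column for each pair $(x,j)$ with $1\le j\le r_x$. The corresponding entry is $h_{x,B}(j)/\sqrt{r_x}$ if $x\in B$, and $0$ otherwise.
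\end{construction}

For $m\in\mathbb C^N$, let $m_x$ be the part of $m$ belonging to the point $x$. We can write uniquely $m_x=r_x^{-1/2}\sum_{B\ni x}u_x(B)\overline{h_{x,B}}$, and then $\Phi m=0$ if and only if
\begin{equation}\label{null}
\sum_{x\in B}u_x(B)=0\quad\text{for every block }B.
\end{equation}
We call a family of vectors $u_x=(u_x(B))_{B\ni x}$ satisfying \eqref{null} a \emph{null system}.

We use the following standard facts, in which $m_S$ agrees with $m$ on $S$ and is zero elsewhere.

\begin{lemma}[\cite{FR}, Chapters 4 and 5]\label{standard}
\leavevmode
\begin{itemize}
\item[(i)] $\Phi$ has $(\ell_1,t)$-recoverability if and only if $\|m_S\|_1<\frac12\|m\|_1$ whenever $\Phi m=0$, $m\ne0$ and $|S|\le t$. If $\Phi$ is real, it suffices to consider real $m$.
\item[(ii)] If $\Phi$ has a null vector with $s>0$ non-zero entries, then $t^\star<\frac s2$.
\item[(iii)] If the columns of $\Phi$ are unit vectors whose pairwise inner products have modulus at most $\frac1r$, where $r$ is a positive integer, then $t^\star\ge\lfloor\frac r2\rfloor$.
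\end{itemize}
\end{lemma}

\section{Bounds on performance}\label{boundsSec}

In this section $\Phi$ is obtained from a $\PBD(v,K,1)$ by Construction \ref{con}, and we put $k=K_{\min}$ and $l=K_{\max}$.

\begin{proposition}\label{lower}
If $l\le\sqrt2(k-1)$, then $t^\star\ge\frac1{2\sqrt2}\sqrt n$.
\end{proposition}

\begin{proof}
Let $r$ be the least replication number. Lemma \ref{standard}(iii) gives $t^\star\ge\frac{r-1}2$. We have $nk(k-1)\le v(v-1)\le(v-\frac12)^2$ and $v-1\le r(l-1)$. Also $2k(k-1)\ge l^2+\sqrt2\,l\ge(l+\frac12)^2$. Hence
\[
\sqrt{n/2}\le\frac{r(l-1)+\frac12}{l+\frac12}\le r-1,
\]
where the last step uses $\frac32r\ge\frac32k\ge l+1$.
\end{proof}

The null vectors in the next proof are those of \cite[Section 3]{BCHO}.

\begin{proposition}\label{upper}
Let $\bar r$ be the mean replication number. Then $t^\star<\bar r\le\sqrt{nk/(k-1)}$. If all the $H_x$ are real, and either $k\ge3$ or all replication numbers are equal, then $t^\star<\frac34\bar r$.
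\end{proposition}

\begin{proof}
Let $\bar k$ be the mean block size. Then $v\bar r=n\bar k$, and $v^2\ge\sum_B|B|(|B|-1)\ge n\bar k(\bar k-1)$. So $\bar r^2\le n\bar k/(\bar k-1)\le nk/(k-1)$.

Let $x$ and $y$ have the two smallest replication numbers. The null system whose only non-zero entries are $u_x(B_{xy})=1$ and $u_y(B_{xy})=-1$ gives a null vector with $r_x+r_y\le2\bar r$ non-zero entries. Thus $t^\star<\bar r$.

For the last claim, let $z$ have least replication number among the points outside $B_{xy}$. Place entries $1$ and $-1$ as above on each of $B_{xy},B_{xz},B_{yz}$. The sum or difference of two rows of a real Hadamard matrix vanishes in half of its coordinates, so we get a null vector with $\frac12(r_x+r_y+r_z)$ non-zero entries. If $k\ge3$, then $|B_{xy}|\le r_z\le\frac v2$. The mean replication number is at least $\frac12(r_x+r_y)$ on $B_{xy}$, and at least $r_z\ge\frac12(r_x+r_y)$ elsewhere. So under either hypothesis $r_x+r_y+r_z\le3\bar r$.
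\end{proof}

To see that Proposition \ref{lower} is sharp, we place the usual comb vectors of a Fourier matrix on the points of an arc.

\begin{proposition}\label{lowersharp}
For every $\epsilon>0$ there are matrices $\Phi$ with $l\le\sqrt2(k-1)$, with $n$ arbitrarily large, and with $t^\star<(\frac1{2\sqrt2}+\epsilon)\sqrt n$.
\end{proposition}

\begin{proof}
Fix large integers $k$ and $d$, and let $l=\lfloor\sqrt2(k-1)\rfloor$. Let $q$ be a large prime congruent to $1$ modulo $dk(k-1)l(l-1)$. By Wilson's theorem \cite{Wilson}, a $\BIBD(q,j,1)$ exists for all sufficiently large $q\equiv1\pmod{j(j-1)}$. In the affine plane of order $q$, let $X$ be an ordered set of $d+1$ points of a parabola, so that no three are collinear. Replace each line meeting $X$ by a $\BIBD(q,l,1)$, and each other line by a $\BIBD(q,k,1)$. The resulting design has $n=(1+o(1))q^4/(k(k-1))$ blocks. Each point of $X$ has replication number $r=(q^2-1)/(l-1)$, a multiple of $d$.

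For $x\in X$ use the Fourier matrix of order $r$. Assign its $d$ rows indexed by multiples of $r/d$ to the blocks $B_{xy}$ with $y\in X\setminus\{x\}$, and negate the row when $y<x$. For $x,y\in X$, let $u_x(B_{xy})$ be $1$ if $y>x$ and $-1$ if $y<x$, and let all other entries be zero. This is a null system, and $m_x$ has $r/d$ non-zero entries for each $x\in X$. So
\[
\frac{t^\star}{\sqrt n}<\frac{(d+1)r}{2d\sqrt n}=(1+o(1))\,\frac{d+1}{2d}\cdot\frac{\sqrt{k(k-1)}}{l-1},
\]
which is as close to $\frac1{2\sqrt2}$ as we wish.
\end{proof}

\section{A model with independent rows}\label{modelSec}

Let $\xi_1,\xi_2,\ldots$ be independent and uniformly distributed, either on $\{1,-1\}$ (the \emph{real model}) or on the unit circle (the \emph{complex model}). For a vector $w$ and $\lambda>0$, define
\begin{gather*}
Z(w)=\Bigl|\sum_jw_j\xi_j\Bigr|,\qquad \mu(w)=\E Z(w),\\
\phi_\lambda(w)=\E\min\bigl(Z(w),2\lambda-Z(w)\bigr)=\lambda-\E|Z(w)-\lambda|=\mu(w)-2\E(Z(w)-\lambda)_+ .
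\end{gather*}
We write $\phi=\phi_1$. By Jensen's inequality, deleting entries of $w$ does not increase $\mu(w)$.

Put $\vartheta=\frac34$ in the real model and $\vartheta=1$ in the complex model. Given a null system, our aim is to find $\lambda$ with $\sum_x\phi_\lambda(u_x)\ge2\vartheta\lambda$. This is equivalent to
\begin{equation}\label{aim}
\vartheta\lambda+\sum_x\E(Z(u_x)-\lambda)_+\le\frac12\sum_x\mu(u_x).
\end{equation}
It implies that events of total probability $\vartheta$ carry at most half of the total mass of the variables $Z(u_x)$, which is the analogue of Lemma \ref{standard}(i).

\subsection{The real model}

\begin{proposition}\label{realmodel}
In the real model, for every non-zero real null system there is $\lambda\ge\frac14\max_x\|u_x\|_1$ with $\sum_x\phi_\lambda(u_x)\ge\frac32\lambda$.
\end{proposition}

\begin{proof}
Scale so that $\sum_x\|u_x\|_\infty=\frac32$, and take $\lambda=1$. Fix $x$ and let $a=\|u_x\|_\infty$. The blocks through $x$ partition the other points, so $\|u_x\|_1\le\frac32-a$ by \eqref{null}. Condition on the signs of all terms but a largest one. These terms have a sum of modulus $b\le\frac32-2a$. If $a+b\le1$, the conditional mean of $\min(Z,2-Z)$ is $\max(a,b)$. Otherwise $a<\frac12<b$, and it is $\min(1-a,2-b)\ge\frac12$. Thus $\phi(u_x)\ge a$, and we sum over $x$.
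\end{proof}

\subsection{Sums of two random phases}

For the rest of Section \ref{modelSec} we work in the complex model, and put $\kappa=2/\pi=0.6366\ldots$.

Both $\mu(w)$ and $\phi_\lambda(w)$ depend only on the moduli of the entries of $w$, and are $1$-Lipschitz in each modulus. We have $\phi_\lambda(w)=\lambda\phi(w/\lambda)\le\min(\lambda,\mu(w))$, and $\phi_\lambda(w)=\mu(w)$ when $\|w\|_1\le\lambda$. If $w$ is split into two parts $w'$ and $w''$, rotation invariance gives
\begin{equation}\label{split}
\phi_\lambda(w)=\E\,\phi_\lambda\bigl(Z(w'),Z(w'')\bigr),
\end{equation}
with $Z(w')$ and $Z(w'')$ independent. This lets us apply estimates for two terms to arbitrary sums. For $a\ge b\ge0$ with $a>0$, and for any $w$,
\begin{equation}\label{mubounds}
\mu(a,b)\ge\kappa(a+b),\qquad\mu(a,b)\ge a+\frac{b^2}{4a},\qquad\frac{\sqrt\pi}2\|w\|_2\le\mu(w)\le\|w\|_2 .
\end{equation}
The first bound follows from convexity and $\mu(1,1)=2\kappa$, and the second from Parseval's identity for $(1+\frac ba\xi)^{1/2}$. The lower bound in the third is a theorem of Sawa \cite{Sawa}. Combining it with $(z-1)_+\le5^56^{-6}z^6$ and $\E Z(w)^6\le6\|w\|_2^6$ gives
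\begin{equation}\label{sixth}
\phi(w)\ge\mu(w)-1.66\,\mu(w)^6 .
\end{equation}

For $a,b\ge0$, the variable $Z(a,b)$ is distributed as
\[
z(t)=\sqrt{(a+b)^2\cos^2t+(a-b)^2\sin^2t}
\]
with $t$ uniform on $[0,\frac\pi2]$. Since $z$ is non-increasing, its median is $\sqrt{a^2+b^2}$, and
\begin{equation}\label{Ddef}
\phi_\lambda(a,b)=\min_{0\le\alpha\le\pi/2}\bigl(2\kappa\lambda\alpha+D_\alpha(a,b)\bigr),\qquad D_\alpha(a,b)=\kappa\int_0^{\pi/2}\sgn(t-\alpha)z(t)\,dt .
\end{equation}
If $z(\alpha)=\lambda$, then $\alpha$ attains the minimum.

\begin{lemma}\label{two}
Let $a,b\ge0$.
\begin{itemize}
\item[(i)] $\phi(a,b)+\kappa b$ is non-decreasing in $b$ for $b\le\sqrt{1+a^2}$.
\item[(ii)] If $a\le1.95$, $b\le0.75$ and $a+b\le2.142$, then $\phi(a,b)\ge\min(a,2-a)(1-\kappa b)$.
\item[(iii)] $\phi(a,b)\ge\min(\mu(a,b),\kappa,2-a-b)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The case $a=0$ is clear, so let $a,b>0$ be distinct. Write $b+ae^{i\theta}=Ze^{i\beta}$ for $0\le\theta\le\pi$. Then
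\[
\partial_b\phi(a,b)=\frac1\pi\int_0^\pi\sgn(1-Z)\cos\beta\,d\theta,\qquad a\sin(\theta-\beta)=b\sin\beta .
\]
Put $\gamma(\beta)=\arcsin(\frac ba\sin\beta)$. If $b<a$, then $\beta$ runs over $[0,\pi]$ and $\theta=\beta+\gamma$. Since $\gamma'(\pi-\beta)=-\gamma'(\beta)$ and $|\gamma'|\le\frac ba$,
\begin{equation}\label{angles}
\frac1\pi\int_0^\pi|\cos\beta|\,d\theta=\kappa,\qquad\frac1\pi\int_0^\pi\cos\beta\,d\theta\le\frac{\kappa b}a .
\end{equation}
So $\partial_b\phi\ge-\kappa$. If $b>a$, each $\beta\in[0,\arcsin\frac ab)$ arises twice, from $\theta=\beta+\gamma$ and from $\theta=\beta+\pi-\gamma$. On these branches $|d\theta/d\beta|$ is $\gamma'+1$ and $\gamma'-1$ respectively. The two values of $Z$ have product $b^2-a^2\le1$, so the smaller one, which is on the second branch, is less than $1$. Hence $\partial_b\phi\ge-\frac2\pi\int_0^{\arcsin(a/b)}\cos\beta\,d\beta\ge-\kappa$.

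Since $\phi_\lambda(a,b)=\mu(a,b)\ge a$ when $a+b\le\lambda$, part (i) gives
\begin{equation}\label{linear}
\phi_\lambda(a,b)\ge a-\kappa(a+b-\lambda)_+\qquad(a\le\lambda,\ b^2\le\lambda^2+a^2).
\end{equation}

(ii) If $a\le1$, use \eqref{linear} and $(a+b-1)_+\le ab$. Let $a=1+s>1$. We must show that $\phi(a,0)-\phi(a,b)\le\kappa b(1-s)$. While $b\le s$ we have $Z\ge1$, so $\partial_b\phi\ge-\kappa b/a$ by \eqref{angles}. For $b\le s$ the loss is therefore at most $\kappa b^2/(2a)$. This suffices because $b\le2.142-a\le2a(2-a)$ for $1\le a\le1.95$. For $b>s$ the loss is at most $\kappa(\frac{s^2}{2a}+b-s)$, which suffices because $b+\frac s{2a}\le1$.

(iii) We may assume that $\ell=a+b\ge1$. Fix $\ell$ and $\alpha$, and regard $D_\alpha$ as a function of $y=(a-b)^2\in[0,\ell^2]$. With $g(t)=\kappa\sgn(t-\alpha)\sin^2t/(2z(t))$, we have
\[
\partial_yD_\alpha=\int_0^{\pi/2}g(t)\,dt,\qquad\partial_y^2D_\alpha=-\int_0^{\pi/2}g(t)\frac{\sin^2t}{2z(t)^2}\,dt .
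\]
The last fraction increases strictly with $t$, so the second derivative is negative wherever the first vanishes. Thus $D_\alpha$ is least at $y=0$ or $y=\ell^2$. By \eqref{Ddef}, $\phi(a,b)\ge\min(\phi(\frac\ell2,\frac\ell2),2-\ell)$. Now
\[
\phi(\tfrac\ell2,\tfrac\ell2)=\kappa\bigl(\ell-2\sqrt{\ell^2-1}+2\arccos(1/\ell)\bigr)
\]
is concave and $1$-Lipschitz in $\ell$. It equals $\kappa$ at $\ell=1$ and exceeds $1.004\kappa$ at $\ell=2-\kappa$. So it is at least $\min(\kappa,2-\ell)$.
\end{proof}

By \eqref{split} and Lemma \ref{two}(iii), for any part $w'$ of a vector $w$,
\begin{equation}\label{part}
\phi_\lambda(w)\ge\E\min\bigl(Z(w'),\,\kappa\lambda,\,2\lambda-\|w\|_1\bigr).
\end{equation}

\subsection{Three points}

We next treat null systems supported on three non-collinear points. The inequality below is tight when $a=b=c$ and when $b=c=0$.

\begin{lemma}\label{triangle}
Let $a\ge b\ge c\ge0$ with $a>0$. There is $\lambda\ge a$ such that $\lambda\ge b+\min(c,\frac a5)$, $3\lambda\ge a+2b+2c$ and
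\[
F(\lambda):=\phi_\lambda(a,b)+\phi_\lambda(a,c)+\phi_\lambda(b,c)-2\lambda\ge0 .
\]
\end{lemma}

\begin{proof}
The three lower bounds on $\lambda$ hold whenever $\lambda\ge\max(a,b+c)$. Let $G(\lambda)=F(\lambda)-\phi_\lambda(b,c)$. This function is concave, and $G(a)\ge-\kappa(b+c)$ by \eqref{linear}. If $b+c\le a$, then $F(a)=G(a)+\mu(b,c)\ge0$. So assume that $b+c>a$.

Suppose that $c\le0.4a$, and take $\lambda=b+c$. Then $\lambda$ lies between $a$ and the median $\sqrt{a^2+b^2}$ of $Z(a,b)$, so $\E|Z(a,b)-\lambda|\le\E|Z(a,b)-a|\le\kappa b$. Also $\phi_\lambda(a,c)\ge a-\kappa(a-b)$ by \eqref{linear}, and $\phi_\lambda(b,c)\ge b+c^2/(4a)$ by \eqref{mubounds}. Hence
\[
F(\lambda)\ge(1-\kappa)a-c+\frac{c^2}{4a}\ge(1-\kappa-0.36)a>0 .
\]

Now suppose that $c>0.4a$. Choose $\lambda\ge a$ so that the probabilities that $Z(a,b)$, $Z(a,c)$ and $Z(b,c)$ exceed $\lambda$ add to $1$. This is possible because the first two medians exceed $a$. If $\lambda\ge b+c$, then $G'(\lambda)=0$, and so $F(\lambda)\ge G(a)+\mu(b,c)\ge0$.

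There remains the case $a\le\lambda<b+c$. Each of the three pairs then forms a triangle with a base of length $\lambda$. Its apex angle is $\pi-2\alpha$, where $z(\alpha)=\lambda$. By the choice of $\lambda$, the three values $\alpha_1,\alpha_2,\alpha_3$ add to $\frac\pi2$, and
\[
F(\lambda)=D_{\alpha_1}(a,b)+D_{\alpha_2}(a,c)+D_{\alpha_3}(b,c).
\]
The apex angles add to $2\pi$, so the three triangles tile an equilateral triangle of side $\lambda$. Thus $a,b,c$ are the distances from an interior point to its vertices. The region $a\ge b\ge c$ is a triangle, and at its corners $(a,b,c)/\lambda$ is $(1,1,0)$, $(\frac{\sqrt3}2,\frac12,\frac12)$ and $\frac1{\sqrt3}(1,1,1)$. Distances are convex functions, so $b+\frac c2\le\lambda$ and $a+2b+2c\le3\lambda$. These give the required bounds on $\lambda$.

We claim that, with $\alpha=\alpha_1$,
\begin{equation}\label{wolst}
D_\alpha(a,b)\ge\kappa\bigl(a+b-4\sqrt{ab}\sin\alpha\bigr),
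\end{equation}
and likewise for the other two pairs. Put $\rho=\frac{a-b}{a+b}\le\frac37$ and $Q=\frac{1+\sin\alpha}{1-\sin\alpha}$. Equality holds in \eqref{wolst} when $\rho=0$, so let $\rho>0$. The two base angles are at most $60^\circ$ and add to $2\alpha$. Hence $\alpha\le60^\circ$ and, by the law of tangents, $\rho\le\tan(60^\circ-\alpha)/\tan\alpha$. By monotonicity we obtain the following bounds, which show that $\rho Q\le2.17$.
\begin{center}
\begin{tabular}{|c||c|c|c|c|}
\hline
$\alpha$ & $[0^\circ,42^\circ]$ & $[42^\circ,45^\circ]$ & $[45^\circ,51^\circ]$ & $[51^\circ,60^\circ]$\\
\hline
$\rho\le$ & $0.429$ & $0.361$ & $0.268$ & $0.129$\\
$Q\le$ & $5.05$ & $5.83$ & $7.98$ & $13.93$\\
\hline
\end{tabular}
\end{center}
We have
\[
\int_0^{\pi/2}\frac{z(t)\,dt}{a+b}\ge1+\frac{\rho^2}2\Bigl(\ln\frac4\rho-\frac12\Bigr),\qquad
\int_0^\alpha\frac{z(t)\,dt}{a+b}\le\sin\alpha+\frac{\rho^2}4(\ln Q-2\sin\alpha).
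\]
The first bound is the start of the logarithmic series for the complete elliptic integral of the second kind, whose remaining terms are positive \cite[19.12.2]{DLMF}. The second follows from $z(t)/(a+b)\le\cos t+\rho^2\sin^2t/(2\cos t)$. Since $2\sqrt{ab}=(a+b)\sqrt{1-\rho^2}$, the left side of \eqref{wolst} exceeds the right by at least $\frac12\kappa(a+b)\rho^2$ times
\[
\ln\frac4{\rho Q}-\frac12-\Bigl(\frac4{1+\sqrt{1-\rho^2}}-2\Bigr)\sin\alpha\ \ge\ 0.611-0.5-0.102>0 .
\]
This proves \eqref{wolst}.

Finally we use Wolstenholme's inequality, familiar from proofs of the Erd\H os--Mordell theorem. It states that $x^2+y^2+z^2\ge2xy\cos\gamma_1+2xz\cos\gamma_2+2yz\cos\gamma_3$ for real $x,y,z$ when $\gamma_1+\gamma_2+\gamma_3=\pi$. Taking $(x,y,z)=(\sqrt a,\sqrt b,\sqrt c)$ and $\gamma_i=\frac\pi2-\alpha_i$ shows that the three right sides of \eqref{wolst} have non-negative sum.
\end{proof}

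\subsection{Arbitrary null systems}

\begin{proposition}\label{complexmodel}
In the complex model, for every non-zero null system there is $\lambda\ge\frac14\max_x\|u_x\|_1$ with $\sum_x\phi_\lambda(u_x)\ge2\lambda$.
\end{proposition}

\begin{proof}
We first reduce to the case in which all but three of the $u_x$ are small. We then show that each small vector contributes at least as much as it takes from the other three.

Choose a block on which the second largest of the moduli $|u_x(B)|$ is as large as possible. Name the points carrying its largest and second largest moduli $1$ and $2$, and scale so that
\[
A:=|u_1(B_{12})|\ge|u_2(B_{12})|=1 .
\]
The other points are $3,\ldots,v$. Let $a_x\ge a_x'$ be the two largest moduli of entries of $u_x$, and put
\[
\ell_x=\|u_x\|_1,\quad\mu_x=\mu(u_x),\quad d_x=\min(a_x,1),\quad e_{xy}=\min(|u_x(B_{xy})|,|u_y(B_{xy})|).
\]
Then $e_{xy}\le\min(d_x,d_y)$, and \eqref{null} gives
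\begin{equation}\label{cover}
|u_x(B)|\le\sum_{y\in B\setminus\{x\}}e_{xy},\qquad\text{so that}\qquad\ell_x\le\sum_{y\ne x}d_y .
\end{equation}

\medskip\noindent\emph{Step 1: a bound on the total size.}
Let $\lambda=\frac12\max(\pi,\sum_xd_x)$ and $\nu_x=\phi_\lambda(u_x)$. By \eqref{part} and \eqref{cover}, $\nu_x\ge d_x$. We are done if $\sum_x\nu_x\ge2\lambda$. Otherwise $\lambda=\frac\pi2$ and $\sum_{y\ge3}\nu_y<\pi-2$. Order the points so that $\nu_3\ge\nu_4\ge\cdots$. Then
\begin{equation}\label{budget}
\nu_3+R<1.142,\qquad\text{where }R=\sum_{y\ge4}\nu_y .
\end{equation}
Every $\ell_x$ is less than $4$, so from now on any $\lambda\ge1$ is admissible.

Let $y\ge3$ and $\nu_y\le0.742$. Then $a_y\le\nu_y$, and the entries of $u_y$ on blocks missing both $1$ and $2$ have total modulus at most $1.142-\nu_y$. So $\mu_y^2\le2\nu_y^2+(1.142-\nu_y)^2\le1.142^2$. By \eqref{sixth}, $\nu_y\ge\mu_y-0.174\mu_y^6$. This concave function of $\mu_y$ exceeds $0.742$ on $[0.785,1.142]$, and exceeds $0.571$ on $[0.58,1.142]$. Hence, for $y\ge3$,
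\begin{equation}\label{munu}
\nu_y\le0.742\ \Longrightarrow\ \mu_y<0.785,\qquad\quad\nu_y\le0.571\ \Longrightarrow\ \mu_y\le1.012\nu_y<0.578 .
\end{equation}
The second implication applies to every $y\ge4$.

\medskip\noindent\emph{Step 2: small vectors.}
Put $\sigma_y=\max(a_y,\kappa(a_y+a_y'))$, so that $\sigma_y\le\mu(a_y,a_y')\le\mu_y$. For $y\ge4$, at most three blocks through $y$ meet $\{1,2,3\}$. By \eqref{mubounds}, the entries of $u_y$ on them have total modulus at most $1.955\mu_y$. Thus
\[
\ell_y\le1.955\mu_y+1.142-\nu_3-\nu_y\le1.142 .
\]
If $\lambda\ge1$ and $\mu_y\le0.405\lambda$, then $a_y+a_y'\le\mu_y/\kappa\le\kappa\lambda\le2\lambda-\ell_y$. So \eqref{part} gives
\begin{equation}\label{light}
\phi_\lambda(u_y)\ge\sigma_y\qquad(y\ge4,\ \lambda\ge1,\ \mu_y\le0.405\lambda).
\end{equation}
Similarly $\phi(u_3)\ge\sigma_3$ if $\nu_3\le0.392$, because then $\mu_3\le0.405$ and $a_3+a_3'+\ell_3\le\pi\mu_3+1.142-\nu_3<2$.

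\medskip\noindent\emph{Step 3: two cases in which $\lambda=1$ works.}
By \eqref{split}, \eqref{linear}, \eqref{cover} and the Lipschitz property,
\[
\phi(u_1)+\phi(u_2)\ge2-(A-1)-\kappa\sum_{y\notin B_{12}}(e_{1y}+e_{2y}),\qquad A-1\le\sum_{y\in B_{12},\,y\ge3}e_{1y}.
\]
Each $y\ge3$ is responsible for a loss of at most $\sigma_y$ here. So Step 2 completes the proof if $\nu_3\le0.392$.

Next suppose that $3\notin B_{12}$, $a_3\ge0.95$ and $\min(e_{13},e_{23})\le0.142$. Then $R<0.192$, so \eqref{light} covers every $y\ge4$. By \eqref{cover} and \eqref{budget}, $a_3\le1.142$ and $\ell_3\le1.284$. Using \eqref{split} and \eqref{linear} again, $\phi(u_3)$ is at least $a_3-0.284\kappa$ if $a_3\le1$, and at least $2-a_3-\kappa(1.284-a_3)$ otherwise. In both cases $\phi(u_3)>0.76>1.142\kappa\ge\kappa(e_{13}+e_{23})$, and we are done.

We may therefore assume that $R<0.75$ and that
\begin{equation}\label{excluded}
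\text{if }3\notin B_{12},\text{ then }a_3<0.95\text{ or }\min(e_{13},e_{23})>0.142 .
\end{equation}

\medskip\noindent\emph{Step 4: the points $1,2,3$.}
Call $B_{12},B_{13},B_{23}$ the \emph{main blocks}. For $x\le3$, let $\tau_x$ be the total modulus of $u_x$ on the other blocks, so that $\tau_x\le R$. We define $\lambda\ge1$, a number $\delta\in[0,R]$, and vectors $w_1,w_2,w_3$, where the entries of $w_x$ are at most the moduli of $u_x$ on its main blocks. When $3\notin B_{12}$, put $b=e_{13}$ and $c=e_{23}$, and let $\lambda_0$ be given by Lemma \ref{triangle} for the numbers $1,b,c$ in decreasing order.
\begin{itemize}
\item[(I)] If $3\in B_{12}$, take $\lambda=A$, $w_x=(|u_x(B_{12})|)$ and $\lambda\delta=\sum_{y\in B_{12},\,y\ge4}|u_y(B_{12})|$.
\item[(II)] If $3\notin B_{12}$ and $A\le\lambda_0$, take $\lambda=\lambda_0$, $w_1=(1,b)$, $w_2=(1,c)$, $w_3=(b,c)$ and $\delta=0$.
\item[(III)] If $3\notin B_{12}$ and $A>\lambda_0$, take $\lambda=A$, $w_1=(A,b)$, $w_2=(1,c)$, $w_3=(b,c)$ and $\lambda\delta=A-1$.
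\end{itemize}
Let $P_x=\phi_\lambda(w_x)/\lambda\in[0,1]$. Let $\Delta_x$ be the total amount by which the moduli of $u_x$ on the main blocks exceed the entries of $w_x$. Put $\omega(p)=1$ in case (I), and $\omega(p)=1-(1-\kappa)p$ otherwise. We claim that
\begin{gather}
\phi_\lambda(u_x)\ge P_x(\lambda-\kappa\tau_x)-\kappa\Delta_x\qquad(x=1,2,3),\label{coreA}\\
P_1+P_2+P_3+\delta\,\omega(P_3)\ge2 .\label{coreB}
\end{gather}

In case (I), \eqref{coreA} follows from \eqref{split} and Lemma \ref{two}(ii), and \eqref{coreB} follows from \eqref{null}.

In cases (II) and (III), let $M=\max(b,c)\le d_3$. By \eqref{excluded} and Lemma \ref{triangle}, either $a_3<0.95$ or $\lambda\ge M+0.142$. Either way $M\le0.95\lambda$. Also $a_3\le\lambda$, since $a_3>1$ implies $R<0.142$, while $a_3\le M+R$. We now have $\|w_x\|_1\le\lambda+M\le1.95\lambda$ and $\|w_x\|_1+\tau_x\le2.142\lambda$. By \eqref{split} and Lemma \ref{two}(ii), the vector obtained from $u_x$ by putting $w_x$ on the main blocks has $\phi_\lambda\ge P_x(\lambda-\kappa\tau_x)$.

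Now raise the entries of $w_x$ to their true moduli, one at a time. By \eqref{split} and Lemma \ref{two}(i), this costs at most $\kappa\Delta_x$, provided we stay in the range of that lemma. The only modulus that can exceed $\lambda$ is $|u_x(B_{x3})|$ with $x\in\{1,2\}$, and $|u_x(B_{x3})|+\tau_x\le1.142$. If it does exceed $\lambda$, then the sum of the other terms has modulus at least $1-\tau_x\ge0.858$. Since $1.142^2<1+0.858^2$, the lemma still applies. This proves \eqref{coreA}.

In case (II), \eqref{coreB} is Lemma \ref{triangle}. In case (III), \eqref{linear} gives $AP_1\ge A-\kappa b$ and $AP_2\ge1-\kappa(c-A\delta)_+$. So it suffices to prove
\begin{equation}\label{caseIII}
AP_3\bigl(1-(1-\kappa)\delta\bigr)\ge\kappa\bigl(b+(c-A\delta)_+\bigr).
\end{equation}
From $1+2b+2c\le3A$ and $b+c\le2$, we get $b+c\le A+\frac12A\delta$ and $b+c\le1.2A$. Lemma \ref{two}(iii) then gives $AP_3\ge\min(\mu(b,c),\kappa A)$. Using $\mu(b,c)\ge b$, the left side of \eqref{caseIII} is at least $\min(\kappa b,\kappa A(1-\delta))=\kappa b$. Using $\mu(b,c)\ge\kappa(b+c)$, it is also at least
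\[
\kappa\bigl(\min(b+c,A)-(1-\kappa)A\delta\bigr)\ge\kappa(b+c-A\delta).
\]
This proves \eqref{caseIII}.

\medskip\noindent\emph{Step 5: the remaining points.}
Choose $p_x\in[0,P_x]$ with $p_1+p_2+p_3+\delta\omega(p_3)=2$. Inequality \eqref{coreA} remains true with $p_x$ in place of $P_x$. For $y\ge4$ define
\[
\Pi_y=\begin{cases}
\kappa(p_1e_{1y}+p_2e_{2y}+p_3e_{3y})&\text{if $y$ is on no main block},\\
|u_y(B_{12})|&\text{if $y\in B_{12}$, in case (I)},\\
\omega(p_z)|u_y(B)|+\kappa p_ze_{zy}&\text{if $y$ is on a main block $B$ missing $z\in\{1,2,3\}$}.
\end{cases}
\]
On a main block $B$ containing just two of $1,2,3$, the moduli at those two points differ by at most $\sum_{y\in B,\,y\ge4}|u_y(B)|$. We use this to bound $\sum_x\Delta_x$, and $\lambda\delta$ in case (III), and we use \eqref{cover} to bound $\tau_x$. Since $\omega\ge\kappa$, we obtain
\[
\phi_\lambda(u_1)+\phi_\lambda(u_2)+\phi_\lambda(u_3)\ge2\lambda-\sum_{y\ge4}\Pi_y .
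\]
It remains to ensure that $\phi_\lambda(u_y)\ge\Pi_y$ for all $y\ge4$.

We always have $\Pi_y\le\sigma_y$. In the first line of the definition, this is because $p_x\le1$ and $p_1+p_2+p_3\le2$. The third line is a convex combination of $|u_y(B)|$ and $\kappa(|u_y(B)|+e_{zy})$. So \eqref{light} deals with every $y$ for which $\mu_y\le0.405\lambda$. If $\mu_y>0.405\lambda$ and $y$ is on a main block, then at most two blocks through $y$ meet $\{1,2,3\}$. Hence
\[
\ell_y\le\tfrac\pi2\mu_y+1.142-2\nu_y\le1.142-0.4\mu_y<1,
\]
and $\phi_\lambda(u_y)=\mu_y\ge\sigma_y$. Neither argument depends on the choice of the $p_x$.

Finally, suppose that some $y\ge4$ on no main block has $\mu_y>0.405\lambda$. We then choose the $p_x$ more carefully. By \eqref{budget} and \eqref{munu}, $\lambda<1.43$ and $0.4\lambda<\nu_y\le\nu_3<0.742$. So $0.4\le\mu_3/\lambda\le0.785$, and \eqref{sixth} gives $\phi_\lambda(u_3)\ge0.39\lambda$. Thus \eqref{coreA} and \eqref{coreB} remain true when $P_3$ is replaced by $\max(P_3,0.39)$. Also $P_1,P_2\ge\frac12$. This is clear in case (I), and otherwise follows from \eqref{linear} and $b,c\le0.742$. Since $3(0.39)+\delta<2$, we can take every $p_x\ge0.39$. Then $\sum_xp_x^2\le1+0.61^2+0.39^2<1.235^2$. By the Cauchy--Schwarz inequality, \eqref{mubounds} and \eqref{sixth}, every $y\ge4$ on no main block now satisfies
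\[
\Pi_y\le1.235\kappa\|u_y\|_2\le0.888\mu_y\le(1-1.66\cdot0.578^5)\mu_y\le\phi_\lambda(u_y).\qedhere
\]
\end{proof}

\section{Attaining the upper bounds}\label{attainSec}

\subsection{Two families of Hadamard matrices}

We need Hadamard matrices in which any few rows are nearly independent. For the real model we use the \emph{Paley matrix} of order $r=q+1$, where $q\equiv3\pmod4$ is a prime power. It has entries $\chi(y-x)$ for distinct $x,y\in\mathbb F_q$, where $\chi$ is the quadratic character, entries $-1$ for $x=y$, and an additional row and column of ones. For the complex model we use a variant of Dillon's partial spread construction \cite{Dillon}.

\begin{construction}\label{spread}
Let $q$ be a prime power, and let $\chi$ be a multiplicative character of $\mathbb F_{q^2}$ of order $q+1$, with $\chi(0)=0$. Put $\gamma(z)=\chi(z)+e^{2\pi i/3}$ for $z\in\mathbb F_q$, and $\gamma(z)=\chi(z)$ otherwise. Let $H=(\gamma(y-x))_{x,y\in\mathbb F_{q^2}}$.
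\end{construction}

This is a Hadamard matrix of order $r=q^2$. Indeed $\chi=1$ on $\mathbb F_q^*$, so $|\gamma|=1$. Clearly $|\sum_z\gamma(z)|=q$. A non-trivial additive character $\psi$ is trivial on exactly one of the $q+1$ subspaces $a\mathbb F_q$, and summing over these subspaces gives $\sum_z\chi(z)\psi(z)=q\chi(a)$. Hence $\sum_z\gamma(z)\psi(z)=q\gamma(a)$. So the additive characters diagonalise $H$, with eigenvalues of modulus $q$.

\begin{lemma}\label{moments}
Let $h_1,\ldots,h_r$ be the rows of a Paley matrix or of a matrix from Construction \ref{spread}, and take $Z$ in the real or complex model respectively. For every positive integer $s$ there is $C_s$, independent of $r$, such that for all $w\in\mathbb C^r$,
\[
\Bigl|\frac1r\sum_{j=1}^r\Bigl|\sum_iw_ih_i(j)\Bigr|^{2s}-\E Z(w)^{2s}\Bigr|\le C_sr^{-1/2}\|w\|_1^{2s}.
\]
Consequently, as $r\to\infty$, uniformly for $\|w\|_1\le1$ and $\lambda\ge0$,
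\begin{equation}\label{approx}
\frac1r\sum_{j=1}^r\Bigl(\Bigl|\sum_iw_ih_i(j)\Bigr|-\lambda\Bigr)_+=\E(Z(w)-\lambda)_++o(1).
\end{equation}
\end{lemma}

\begin{proof}
On expanding, we must compare the mean of $\prod_ih_i^{e_i}$ with $\E\prod_i\xi_i^{e_i}$, where $\sum_ie_i=0$ and $\sum_i|e_i|\le2s$. We may assume $q>2s$. Both means are $1$ if every $e_i$ is even (real model) or zero (complex model). Otherwise the second is $0$, and some row indexed by a field element has an exponent not divisible by the order of $\chi$. Outside $O_s(\sqrt r)$ columns, the product then equals $\chi(g(y))$ for a monic polynomial $g$ with at most $2s$ distinct roots, one of which has multiplicity not divisible by the order of $\chi$. Weil's bound \cite[Theorem 5.41]{LN} says that the sum of $\chi(g(y))$ over a field $\mathbb F$ then has modulus at most $(2s-1)\sqrt{|\mathbb F|}$. This proves the first claim. For \eqref{approx}, approximate the compact family of functions $z\mapsto(\sqrt z-\lambda)_+$ on $[0,1]$ uniformly by finitely many polynomials.
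\end{proof}

\subsection{Vectors spread over many points}

Fix $k$. From now on $\Phi$ is obtained from Construction \ref{con} as follows. The design has all block sizes at most $k$ and all replication numbers equal to $r$. The matrix $H$, of order $r$, belongs to one of our two families. At each point the rows of $H$ are assigned to the blocks arbitrarily, and each assigned row is then multiplied by an independent uniform random sign. Asymptotic statements refer to $r\to\infty$, and \emph{with high probability} means with probability $1-o(1)$.

Give each column measure $\frac1r$, and take $L^p$ norms and inner products with respect to this measure. For $f\in\mathbb C^N$ put $\hat f_x(B)=\frac1r\sum_jf(x,j)h_{x,B}(j)$, so that $f_x=\sum_{B\ni x}\hat f_x(B)\overline{h_{x,B}}$. Let $\Psi=\Phi^*\Phi-I$. Since $\Phi\Phi^*$ is diagonal with entries $|B|$, the operator norm of $\Psi$ is at most $k$. Also
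\begin{equation}\label{form}
\langle\Psi f,g\rangle=\sum_{x\ne y}\hat f_x(B_{xy})\overline{\hat g_y(B_{xy})}.
\end{equation}

It was proposed as a heuristic in \cite[Section 4]{BCHO} that $\Psi$ behaves like a random matrix on columns from distinct points. The random signs let us prove a statement of this kind. The sampling at the end of the proof is Maurey's empirical method.

\begin{lemma}\label{diffuse}
For every $\zeta\in(0,1)$ there is $\eta>0$ such that the following holds with high probability. Let $U$ be any set of columns of measure at most $1/\zeta$, and let $s_x$ be the measure of its part at the point $x$. If $f$ and $g$ are supported on $U$ and have entries of modulus at most $1$, and $g_x=0$ whenever $s_x>\eta$, then $|\langle\Psi f,g\rangle|\le\zeta$.
\end{lemma}

\begin{proof}
We have $|\hat f_x(B)|,|\hat g_x(B)|\le s_x$, and every non-zero term of \eqref{form} has $\min(s_x,s_y)\le\eta$. Call $x$ \emph{large} if $s_x\ge r^{-1/4}$.

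For a large point $x$ and a block $B\ni x$, let $w_B$ be the sum of $s_y$ over those $y\in B\setminus\{x\}$ with $s_y\le\min(s_x,\eta)$. Then $\|w\|_1\le1/\zeta$ and $\|w\|_2^4\le k^2s_x\eta/\zeta^2$. Attach suitable phases to the $w_B$, and use H\"older's inequality, Lemma \ref{moments} and $\E Z(w)^4\le3\|w\|_2^4$. This gives
\[
\sum_{B\ni x}w_B|\hat f_x(B)|\le s_x^{3/4}\bigl(3\|w\|_2^4+C_2r^{-1/2}\zeta^{-4}\bigr)^{1/4}\le s_x\bigl(3k^2\eta\zeta^{-2}+C_2r^{-1/4}\zeta^{-4}\bigr)^{1/4},
\]
and the same holds for $g$. Sum over the large points. If $\eta$ is small enough and $r$ is large, the terms of \eqref{form} involving a large point contribute at most $\zeta/2$.

Let $U'$ be the part of $U$ at the other points, and let $W$ be its measure. The remaining terms have total modulus at most $W^2$, so we may assume that $W\ge\zeta/2$. Their sum is $W^2\,\E[r\Psi_{ji}f(i)\overline{g(j)}]$, where $i$ and $j$ are independent uniform columns of $U'$.

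Let $d=\lceil\ln^2r\rceil$. We claim that, with high probability,
\begin{equation}\label{event}
\Bigl|\sum_{a,b=1}^d r\Psi_{j_bi_a}\alpha_a\beta_b\Bigr|\le\frac{\zeta^3d^2}4
\end{equation}
for all columns $i_1,\ldots,i_d,j_1,\ldots,j_d$ at $2d$ distinct points and all $\alpha_a,\beta_b$ in the unit disc. By convexity it suffices to take coefficients in $\{\pm1\pm\sqrt{-1}\}$, which leaves at most $(4N)^{2d}=e^{O(d\ln r)}$ choices. For each choice, group the terms according to the block containing their two points. The groups are independent, have mean zero, and contain at most $k^2$ terms, each of modulus $2$. By Hoeffding's inequality, \eqref{event} fails with probability at most $4e^{-cd^2}$, where $c>0$ depends only on $k$ and $\zeta$. The union bound proves the claim.

Now draw $i_1,\ldots,i_d,j_1,\ldots,j_d$ independently and uniformly from $U'$. Two of them lie at the same point with probability at most $2d^2r^{-1/4}/W=o(1)$. Averaging \eqref{event}, with $\alpha_a=f(i_a)$ and $\beta_b=\overline{g(j_b)}$, shows that the remaining terms contribute at most $W^2(\zeta^3/4+o(1))\le\zeta/2$.
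\end{proof}

\subsection{The recovery threshold}

\begin{theorem}\label{attain}
Let $\Phi$ be as above. Let $\vartheta=1$ if $H$ comes from Construction \ref{spread}, and $\vartheta=\frac34$ if $H$ is a Paley matrix. For every $\epsilon\in(0,\frac12)$, with high probability,
\[
\lfloor(\vartheta-\epsilon)r\rfloor\le t^\star<\vartheta r .
\]
\end{theorem}

\begin{proof}
The upper bound is Proposition \ref{upper}. For the lower bound, choose $\zeta>0$ with $3\zeta+k\sqrt\zeta<\epsilon/16$, and assume the conclusion of Lemma \ref{diffuse}. Let $\Phi m=0$ with $\|m\|_{L^1}=1$, where $m$ is real in the Paley case. Let $S$ have measure at most $\vartheta-\epsilon$. By Lemma \ref{standard}(i), we must show that $\|m_S\|_{L^1}<\frac12$. All error terms below are uniform in $m$ and $S$.

The vectors $u_x=\hat m_x$ form a null system, and $|u_x(B)|\le\|m_x\|_{L^1}$. So \eqref{null} gives $\|u_x\|_1\le1$, and hence $\|m\|_\infty\le1$. Let $U$ be the set of columns where $|m|>\zeta$, which has measure at most $1/\zeta$. Let $L$ be the set of points with $s_x>\eta$, so that $|L|\le1/(\zeta\eta)$.

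We first bound the mass of $m$ on the columns of $S$ at points outside $L$. The columns outside $U$ contribute at most $\zeta$. Let $S'$ consist of the others, and let $g$ equal $m/|m|$ on $S'$ and $0$ elsewhere. Since $m=-\Psi m$ and $\|m-m_U\|_{L^2}\le\sqrt\zeta$,
\[
\|m_{S'}\|_{L^1}=-\langle\Psi m_U,g\rangle-\langle\Psi(m-m_U),g\rangle\le\zeta+k\sqrt\zeta .
\]

Let $X$ be the mass of $m$ on the columns of $S$ at points of $L$. Keep a block $B$ if $|u_x(B)|\ge\zeta^4\eta^2$ for some $x\in L\cap B$. Let $u'$ be the null system that agrees with $u$ on the kept blocks and vanishes on the others. The number of kept blocks is bounded independently of $r$. Hence so is the number of points on two or more of them, and each such point has $\mu(u_x')\le\mu(u_x)=\|m_x\|_{L^1}+o(1)$ by \eqref{approx}. Every other point has $\mu(u_x')=\|u_x'\|_\infty\le\|m_x\|_{L^1}$. Therefore
\[
\sum_x\mu(u_x')\le1+o(1).
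\]
For $x\in L$ we have $\E|Z(u_x)-Z(u_x')|\le\|u_x-u_x'\|_2\le\zeta^2\eta$. Using $|m|\le\lambda+(|m|-\lambda)_+$ and \eqref{approx}, we find that for every $\lambda\ge0$,
\[
X\le(\vartheta-\epsilon)\lambda+\sum_x\E(Z(u_x')-\lambda)_++\zeta+o(1).
\]
If $\max_x\|u_x'\|_1\le\frac14$, take $\lambda=\frac14$ to get $X\le\frac14+\zeta+o(1)$. Otherwise Proposition \ref{realmodel} or \ref{complexmodel} supplies $\lambda\ge\frac1{16}$ for which $u'$ satisfies \eqref{aim}. In either case $X\le\frac12-\frac\epsilon{16}+\zeta+o(1)$. Altogether
\[
\|m_S\|_{L^1}\le\frac12-\frac\epsilon{16}+3\zeta+k\sqrt\zeta+o(1),
\]
which is less than $\frac12$ for large $r$.
\end{proof}

We can now give the optimal form of the theorem of \cite{BCHO}.

\begin{theorem}\label{main}
Let $\Phi$ be a matrix with $n$ rows obtained by Construction \ref{con} from a $\PBD(v,K,1)$ with $K_{\max}\le\sqrt2(K_{\min}-1)$, and write $t^\star=c\sqrt n$. Then
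\[
\frac1{2\sqrt2}\le c<\frac2{\sqrt3}.
\]
If all the Hadamard matrices are real, then $c<\frac{\sqrt3}2$. None of these three constants can be improved, even if $n$ is required to be large.
\end{theorem}

\begin{proof}
The hypothesis forces $K_{\min}\ge4$, so the inequalities follow from Propositions \ref{lower} and \ref{upper}. The lower constant is optimal by Proposition \ref{lowersharp}.

Hanani \cite{Hanani} proved that a $\BIBD(3r+1,4,1)$ exists whenever $r\equiv0,1\pmod4$. It satisfies the hypothesis, has replication number $r$, and has $n=r(3r+1)/4$ blocks. So $r/\sqrt n\to2/\sqrt3$. We may take $r=q^2$ for any prime power $q$, or $r=q+1$ for any prime power $q\equiv3\pmod4$. Theorem \ref{attain} then gives complex matrices with $c\to\frac2{\sqrt3}$, and real matrices with $c\to\frac34\cdot\frac2{\sqrt3}=\frac{\sqrt3}2$.
\end{proof}

\begin{remark}
By Proposition \ref{upper}, the bound $t^\star<\sqrt{2n}$ of \cite{BCHO} holds with no hypothesis on the block sizes. In that generality $\sqrt2$ is optimal, by Theorem \ref{attain} applied to a $\BIBD(q^2+1,2,1)$. Theorem \ref{attain} is asymptotic and uses random signs. We do not know an explicit choice of signs, nor whether $t^\star=r-1$ can occur for infinitely many $r$.
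\end{remark}

\end{document}
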